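# How Large Must a Neural Critic Be? Optimal Rates and Memory Lower Bounds for Average Reward Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average reward Constrained Markov Decision Processes (CMDPs) with general policy parameterizations and neural critics. The known guarantees use networks whose width $m$ is proportional to the number of samples $T$. They also depend on a spectral gap of the critic, which vanishes as the width grows on a rich state space. We remove the gap and determine the size needed for the optimal rate. First, we give a primal–dual actor–critic algorithm that randomizes the width of its critic. Up to approximation errors, its optimality gap and constraint violation are $\tilde O(T^{-1/2}+m^{-1/2})$, with no condition on the spectrum of the tangent kernel. Its peak width is $m$, and its mean width per epoch is $O(\log m)$. It applies to on-policy data and, under a stability condition, to logged data. Second, we prove that on logged data satisfying the same assumptions, every learner with $M$ bits of memory has worst-case optimality gap $\tilde\Omega((MT)^{-1/4})$, even when the policy has one parameter. The optimal rate therefore requires memory nearly linear in the number of samples, whatever the architecture or training rule.

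## 1 Introduction

A CMDP models an agent that must earn reward while meeting a long-run safety requirement. Primal–dual actor–critic methods solve such problems by fitting value functions and using them to update a policy and a multiplier. When the critic is a neural network, its size is a resource, just as the number of samples is.

Satheesh et al. (2026) gave the first analysis of this scheme for average reward CMDPs, with rate $\tilde O(T^{-1/4}+m^{-1/4})$. Naskar and Aggarwal (2026) improved the rate to $\tilde O(T^{-1/2})$. Both take $m=\Theta(T)$. Both also treat as a constant the coercivity $\lambda_{\rm TD}$ of the linearized temporal-difference (TD) matrix on the complement of its kernel.

These two choices conflict. The TD matrix has bounded trace, so $\lambda_{\rm TD}=O(1/m)$ whenever the tangent features span $m$ dimensions modulo constants. This is the typical situation on a continuous state space. The bound of Satheesh et al. contains the term $T^{-1/4}/\lambda_{\rm TD}$, which then does not tend to zero. It is also unclear why a policy with a few parameters should need a critic as large as the data set. This leads to the following question.

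> *Can a neural actor–critic reach the rate $T^{-1/2}$ without a spectral gap, and must its critic then grow in proportion to $T$?*

We answer both parts affirmatively. The necessity result concerns logged data.

**Table 1.** Results for average reward CMDPs with general policies. Approximation errors and logarithms are omitted.

| Reference | Error | Critic | Needs critic gap | Data |
|---|---|---|---|---|
| Xu et al. (2025) | $T^{-1/2}$ | linear | yes | on-policy |
| Satheesh et al. (2026) | $T^{-1/4}+m^{-1/4}$ | width $m$ | yes | on-policy |
| Naskar and Aggarwal (2026) | $T^{-1/2}$ | width $T$ | yes | on-policy |
| **Theorem 4** | $T^{-1/2}+m^{-1/2}$ | peak width $m$, mean width $\log m$ | no | on-policy or logged |
| **Theorem 5 (lower bound)** | $(MT)^{-1/4}$ | any $M$-bit learner | – | logged |

### 1.1 Challenges and Contributions

The first difficulty is statistical. Without a gap, the standard analysis of $n$ TD steps gives root-mean-square error $n^{-1/4}$. However, the actor uses only a few linear functionals of the critic. We show that unprojected TD with a constant step estimates these at rate $n^{-1/2}$, even if the critic itself is inaccurate.

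The second difficulty is that every epoch needs a nearly unbiased update at polylogarithmic sample cost. We obtain it by Multi-Level Monte Carlo (MLMC) over width and training time together. For a misspecified critic the differences between levels need not decay. We clip them and show that this costs only the existing approximation error.

The third difficulty is to rule out all small learners, including those that learn features or keep a replay buffer. We hide the better action behind many weak signals, each masked by a parity. A short stretch of data does not reveal the masks, and a small memory cannot carry enough signals to later stretches.

## 2 Related Works

**Neural critics and MLMC:** Cai et al. (2019) analyze neural TD without a gap, at the slow rate above. Berthier et al. (2022) study its kernel version. Debiasing by randomized levels goes back to Blanchet and Glynn (2015) and earlier work. Asi et al. (2021) apply it to optimizers, and Naskar and Aggarwal (2026) apply it to the critic's training time at fixed width. The latter is the closest upper bound to ours. We also use output scaling (Chizat et al., 2019) and random feature approximation (Rahimi and Recht, 2008).

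**Functionals and actors:** In regression, weak regularization is known to give root-$n$ estimates of linear functionals (Hirshberg et al., 2019). Bach and Moulines (2013) analyze constant-step averaging without strong convexity. Lemma 1 carries these ideas to the nonsymmetric TD recursion. Our outer analysis is the standard one (Ding et al., 2020; Agarwal et al., 2021; Xu et al., 2025). Exploratory sampling for the actor's regression is studied in arXiv:2612.38297.

**Memory lower bounds:** For kernel regression, about $\sqrt T$ random features attain the optimal worst-case prediction error (Rudi and Rosasco, 2017). Theorem 5 shows that optimal control can need quadratically more memory. Memory–sample trade-offs are known for distribution testing (Diakonikolas et al., 2019) and regression (Sharan et al., 2019). We borrow parities along paths from streaming complexity (Verbin and Yu, 2011). Lemma 6 is a two-message case of an inequality of Hadar et al. (2019), which we reprove with a weaker constant.

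## 3 Formulation

A CMDP has a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$, a kernel $P$, a reward $r\in[0,1]$ and a cost $c\in[-1,1]$. Write $z=(s,a)$.

**Assumption 1 (Ergodicity).** Every stationary policy $\pi$ has an invariant law $d^\pi$, and $\sup_{\pi,s}\|(P^\pi)^{\tau_{\rm mix}}(s,\cdot)-d^\pi\|_{\rm TV}\le 1/4$ for some finite $\tau_{\rm mix}$.

Let $\nu^\pi$ be the stationary law of $z$, and let $J_g^\pi=\mathbb E_{\nu^\pi}g$ for $g\in\{r,c\}$. Let $\pi^*$ maximize $J_r^\pi$ subject to $J_c^\pi\ge0$. The learner uses policies $\pi_\theta$ with $\theta\in\mathbb R^d$.

**Assumption 2 (Slater Condition).** Some policy has $J_c^\pi\ge\delta$, where $\delta\in(0,1)$.

Let $Q_g^\theta$ be a bounded solution of
$$Q_g^\theta(z)=g(z)-J_g(\theta)+\mathbb E[Q_g^\theta(z')\mid z],\tag{1}$$
where $z'=(s',a')$, $s'\sim P(\cdot|z)$ and $a'\sim\pi_\theta(\cdot|s')$. Let $\bar z=(s,\bar a)$ for an independent action $\bar a\sim\pi_\theta(\cdot|s)$. The advantage is $A_g^\theta(z)=\mathbb E[Q_g^\theta(z)-Q_g^\theta(\bar z)\mid z]$.

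**Data.** At parameter $\theta$, a *sample* is an independent transition $(z,r(z),c(z),s')$ with $z\sim p_\theta$. The learner draws $a'$ and $\bar a$ itself. On-policy data have $p_\theta=\nu^{\pi_\theta}$, while logged data may have another law. Variances of functions of $z$ are taken under $p_\theta$. Appendix C reduces a single on-policy trajectory to this model.

**Critic.** A *unit* is a network $f(z;w)$ of fixed architecture, together with an initialization law for $w$. We require $\|\nabla_wf(z;w)\|\le1$ at initialization, and that this gradient be $L_f$-Lipschitz within distance one of initialization.

The basic example is the neuron $\sigma(w\cdot\phi(z))/L_1$. Here $w$ is standard Gaussian, $\|\phi\|\le1$, and $\sigma$ is $L_1$-Lipschitz with Lipschitz derivative. A deep network with such an activation is also a unit, once its initial weights are conditioned to be bounded and its output is rescaled.

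A critic of width $n$ uses independent initial weights $w_1,\dots,w_n$:
$$q(z;\zeta)=\frac{\Lambda}{\sqrt n}\sum_{j=1}^n\big[f(z;w_j+\zeta_j/\Lambda)-f(z;w_j)\big],\qquad \Lambda=10^7(1+L_f)n^7 .$$
Its tangent features $\psi(z)=\nabla_\zeta q(z;0)$ satisfy $\|\psi\|\le1$. We compare it with the infinite-width class
$$\mathcal F_R=\big\{z\mapsto\mathbb E_w[\mathbf a(w)\cdot\nabla_wf(z;w)]:\ \mathbb E_w\|\mathbf a(w)\|^2\le R^2\big\}.$$
For neurons, this is the ball of radius $R$ in the Hilbert space of the neural tangent kernel. If the initialization law is a point mass, it is the linearized class of one fixed network.

## 4 Algorithm

Let $\mathbf s_\theta(z)=\nabla_\theta\log\pi_\theta(a|s)$, and define
$$F(\theta)=\mathbb E_{p_\theta}[\mathbf s_\theta\mathbf s_\theta^\top],\qquad h_g(\theta)=\mathbb E_{p_\theta}[\mathbf s_\theta A_g^\theta],\qquad\omega_g(\theta)=F(\theta)^{-1}h_g(\theta).$$
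For on-policy data, $\omega_g$ is the Natural Policy Gradient (NPG). Each epoch estimates
$$Y^*(\theta)=(\omega_r(\theta),\omega_c(\theta),J_c(\theta)).$$
In terms of the constants of Section 5 and a sufficiently large absolute constant $C_0$, set
$$\gamma=\frac{\chi}{8\Gamma},\qquad\kappa=\frac{C_0\Gamma^{3/2}(1+R)G_1^3}{\chi\mu^2}.$$

### 4.1 Neural Critic Estimation

Draw a new critic of width $n$. Starting from $\zeta_0=0$, take $n$ steps
$$\zeta_{t+1}=\zeta_t+\gamma\big[g(z_t)+q(z_t';\zeta_t)-q(z_t;\zeta_t)\big]\big[\nabla q(z_t;\zeta_t)-\nabla q(\tilde z_t;\zeta_t)\big],\tag{2}$$
where $\tilde z_t\sim p_\theta$ comes from an additional sample. The subtracted gradient centers the update, so no estimate of $J_g$ is needed here. Return $\bar q_g=q(\cdot;\bar\zeta)$, where $\bar\zeta=n^{-1}\sum_{t<n}\zeta_t$.

### 4.2 Natural Policy Gradient Estimation

On $n$ new samples, compute the empirical means $\hat F$, $\hat h_g$ and $\hat J$ of
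$$\mathbf s_\theta\mathbf s_\theta^\top,\qquad\mathbf s_\theta(z)[\bar q_g(z)-\bar q_g(\bar z)],\qquad c(z)+\bar q_c(z')-\bar q_c(z).$$
Raise every eigenvalue of $\hat F$ that is below $\mu$ to $\mu$. The *base estimate* is $(\hat F^{-1}\hat h_r,\hat F^{-1}\hat h_c,\hat J)$.

To form the *level-$\ell$ estimate* $Y_\ell$, compute $\lceil12\log K\rceil$ independent base estimates with $n=2^\ell$. Select the one at the center of the smallest ball that contains more than half of them. Then project it onto the ball of radius $\kappa$. Write $\Pi_\rho$ for projection onto the centered ball of radius $\rho$.

**Algorithm 1.** *Input:* $\theta_0$, $\lambda_0=0$, a number of epochs $K\ge2$, and a power of two $m\le K$. Set $\alpha=K^{-1/2}$. For $k=0,\dots,K-1$:

1. Compute $Y_0$ at $\theta_k$, and set $Z_k=Y_0$.
2. Draw $\ell\ge1$ with probability $2^{-\ell}$. If $2^\ell\le m$, compute new estimates $Y_\ell$ and $Y_{\ell-1}$, and add $2^\ell\,\Pi_{5\kappa2^{-\ell/2}}(Y_\ell-Y_{\ell-1})$ to $Z_k$.
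3. Write $Z_k=(\hat\omega_r,\hat\omega_c,\hat J_k)$, and update
$$\theta_{k+1}=\theta_k+\alpha(\hat\omega_r+\lambda_k\hat\omega_c),\qquad\lambda_{k+1}=\mathcal P_{[0,2/\delta]}(\lambda_k-\alpha\hat J_k).$$

### 4.3 Key Algorithmic and Technical Novelties

The critic weights are never projected, and their step does not shrink with $n$. The critic is thus allowed to overfit, which keeps its bias small. Its noise averages out in the functionals that the actor reads. Wide critics are needed only to remove the last part of the bias, so a critic of width $n$ is trained in an $O(1/n)$ fraction of the epochs.

## 5 Assumptions

The following conditions are needed on a set of parameters containing the iterates. We take $G_1,\Gamma\ge1$ and $\mu,\chi\le1$.

### 5.1 Policy Parameterization Assumptions

**Assumption 3.** The support of $\pi_\theta(\cdot|s)$ does not depend on $\theta$. On this support, $\|\mathbf s_\theta\|\le G_1$, and $\theta\mapsto\mathbf s_\theta$ is $G_2$-Lipschitz on $\mathbb R^d$. Moreover, $F(\theta)\succeq\mu I$, and for all $\lambda\in[0,2/\delta]$,
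$$\mathbb E_{\nu^{\pi^*}}\big(\mathbf s_\theta\cdot(\omega_r+\lambda\omega_c)-A^\theta_r-\lambda A_c^\theta\big)^2\le\epsilon_{\rm bias}.$$

For on-policy data, these are the policy assumptions of Satheesh et al. (2026).

### 5.2 Neural Network and Data Assumptions

**Assumption 4 (Critic Approximation).** For each $\theta$ and $g$, some $q^\infty\in\mathcal F_R$ has $\operatorname{Var}(Q_g^\theta-q^\infty)\le\epsilon_{\rm app}$.

**Assumption 5 (Stable Data).** The laws of $z'$ and $\bar z$ have density at most $\Gamma$ with respect to $p_\theta$. For every bounded function $\varphi$,
$$\operatorname{Cov}\big(\varphi(z),\varphi(z)-\varphi(z')\big)\ge\chi\operatorname{Var}\varphi .$$

Assumption 5 does not involve the network. **For on-policy data it follows from Assumption 1**, with $\Gamma=1$ and $\chi=1/(200\tau_{\rm mix}^2)$; see Appendix C. Centering $\varphi$ and using the density bound gives
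$$\mathbb E\big(\varphi(z)-\varphi(z^\circ)\big)^2\le4\Gamma\operatorname{Var}\varphi,\qquad z^\circ\in\{z',\bar z\}.\tag{3}$$

## 6 Theoretical Analysis

### 6.1 Neural Critic Analysis

Fix $\theta$, $g$ and the initial weights. Write $Q=Q_g^\theta$ and $\|x\|_\Sigma^2=\operatorname{Var}(x\cdot\psi)$. Let $\zeta_t^{\rm lin}$ follow (2), on the same samples, with $q(z;\zeta)$ replaced by $\psi(z)\cdot\zeta$.

**Lemma 1 (Root-$n$ Functionals).** For any vector $\zeta^*$, put
$$e_t=\zeta_t^{\rm lin}-\zeta^*,\qquad\Delta^2=\operatorname{Var}(Q-\psi\cdot\zeta^*),\qquad S=1+2\|\zeta^*\|+\Delta\sqrt{\Gamma n}.$$

(a) For all $x$ and $t\le n$, $\|x\cdot e_t\|_{L^2}\le S\|x\|$.

(b) If $|\mathbf c\cdot x|\le\|x\|_\Sigma$ for all $x$, then
$$\Big\|\frac1n\sum_{t<n}\mathbf c\cdot e_t\Big\|_{L^2}\le\frac{21\sqrt\Gamma\,S}{\chi\sqrt n}.$$

**Lemma 2 (Linearization).** With probability at least $0.99$, $\sup_z|\bar q_g(z)-\psi(z)\cdot\bar\zeta^{\rm lin}|\le2/\sqrt n$.

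*Proof (Sketch).* We run the adjoint recursion backward in time. It dissipates energy in the seminorm $\|\cdot\|_\Sigma$, and the noise enters through that same seminorm. Hence no eigenvalue is ever inverted. Appendix A proves both lemmas.

### 6.2 NPG Estimation Error

**Theorem 3.** Under Assumptions 1–5, conditionally on the history before epoch $k$,
$$\|\mathbb EZ_k-Y^*(\theta_k)\|\le20\kappa\big(m^{-1/2}+\sqrt{\epsilon_{\rm app}}\big),\qquad\mathbb E\|Z_k\|^2\le\kappa^2(2+50\log_2m).$$

*Proof (Sketch).* Clipping rarely acts at levels with $2^{-\ell}\ge\epsilon_{\rm app}$, so those levels telescope. The remaining clipping radii sum to $O(\kappa\sqrt{\epsilon_{\rm app}})$. See Appendix B.

### 6.3 Global Convergence

**Theorem 4 (Optimal Rate without a Spectral Gap).** Suppose that Assumptions 1–5 hold and that $\Phi_0=\mathbb E_{d^{\pi^*}}{\rm KL}(\pi^*\|\pi_{\theta_0})$ is finite. Then both
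$$\frac1K\sum_{k<K}\mathbb E\big[J_r^{\pi^*}-J_r(\theta_k)\big]\qquad\text{and}\qquad\frac1K\sum_{k<K}\mathbb E\big[-J_c(\theta_k)\big]$$
are at most
$$\sqrt{\epsilon_{\rm bias}}+\frac{CG_1\kappa}{\delta}\Big(\sqrt{\epsilon_{\rm app}}+\frac1{\sqrt m}\Big)+\frac{\Phi_0+C(1+G_2)\kappa^2\delta^{-2}\log(2m)}{\sqrt K},\tag{4}$$
where $C$ is an absolute constant. The algorithm uses $T=O(K\log^2K)$ samples, both in expectation and with probability at least $1-1/K$. The widest critic of an epoch has width at most $m$ and expected width at most $1+\log_2m$.

The same bound holds on a single on-policy trajectory of length $O(\tau_{\rm mix}K\log^3K)$, under Assumptions 1–4 alone.

Appendix C gives the proof. The choice $m=\Theta(K)$ yields the rate $\tilde O(T^{-1/2})$, which is optimal already for two-armed bandits.

### 6.4 Memory Lower Bound

An *$M$-bit learner* reads the transitions of a trajectory in order and keeps one of $2^M$ memory states between them. Its updates may be arbitrary, may depend on time, and may consult an unlimited random tape. It computes a policy $\hat\pi$ from its final state and the tape. Trained weights, optimizer state and replay buffers all count toward $M$.

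**Theorem 5 (Linear Memory Is Necessary).** Fix a non-affine activation as in Section 3 and a number $\eta>0$. There are $R$ and $T_0$ such that the following holds for all $T\ge T_0$ and $1\le M\le T$. There is a finite family of CMDPs, sharing features of dimension $\lceil T^\eta\rceil$, a one-parameter policy class and a behavior policy, with two properties.

(i) Every member satisfies Assumptions 1–5 for all $\theta\in\mathbb R$, with neurons as units, radius $R$, and
$$\epsilon_{\rm bias}=\epsilon_{\rm app}=0,\quad\delta=\tfrac12,\quad G_1=2,\quad G_2=1,\quad\Gamma=4,\quad\tau_{\rm mix},\ \chi^{-1},\ \mu^{-1}=O(\log T).$$
The behavior trajectory supplies one sample every four steps on average.

(ii) Every $M$-bit learner that reads $T$ steps of the behavior trajectory has, on some member,
$$\mathbb E\big[J_r^{\pi^*}-J_r^{\hat\pi}\big]\ge\frac{c_0}{(MT)^{1/4}\log^3T},$$
where $c_0>0$ is an absolute constant.

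*Proof (Sketch).* We use $N\approx\sqrt{MT}$ paths, each carrying a signal of size $\beta\approx N^{-1/2}$. The value function then has bounded kernel norm. A block of about $N$ steps passes only $\tilde O(\beta^2M)$ information about the better action into memory. There are about $T/N$ blocks, which is too few. See Appendix D.

Consequently, a learner with gap $\tilde O(T^{-1/2})$ on all these instances needs $M=\tilde\Omega(T)$. A uniformly chosen iterate of Algorithm 1 attains that gap on the same instances with $O(T)$ neurons, that is, $O(T^{1+\eta})$ weights. Since $\eta$ is arbitrary, the size exponent is one on both sides. The upper bound counts real weights, and the lower bound covers weights of any polylogarithmic precision.

## 7 Conclusion

The rate $\tilde O(T^{-1/2})$ for neural actor–critic in average reward CMDPs requires no spectral gap, so it survives on continuous state spaces. On logged data it does require memory nearly proportional to the sample size. Depth and feature learning cannot avoid this cost, although the full width is needed in only a few epochs.

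## Appendix A: Neural Critic Analysis

Put
$$u_t=\psi(z_t)-\psi(\tilde z_t),\quad v_t=\psi(z_t)-\psi(z_t'),\quad B_t=I-\gamma u_tv_t^\top,\quad\mathbf A=\mathbb E[u_tv_t^\top].$$
Both $u_t$ and $v_t$ have norm at most 2. Since $\tilde z_t$ is independent of $(z_t,z_t')$, the matrix $\mathbf A$ is the cross-covariance of $\psi(z_t)$ and $v_t$. Assumption 5 and (3) give
$$x^\top\mathbf Ax\ge\chi\|x\|_\Sigma^2,\quad\|\mathbf A^\top x\|\le2\|x\|_\Sigma,\quad\mathbb E(x\cdot u_t)^2=2\|x\|_\Sigma^2,\quad\mathbb E(x\cdot v_t)^2\le4\Gamma\|x\|_\Sigma^2 .$$
Expanding the squares and using $\gamma=\chi/(8\Gamma)$, we obtain
$$\mathbb E\|B_t^\top x\|^2\le\|x\|^2-\gamma\chi\|x\|_\Sigma^2,\qquad\mathbb E\|B_tx\|^2\le\|x\|^2.\tag{5}$$

**Proof of Lemma 1.** Let $\varepsilon_t=g(z_t)-v_t\cdot\zeta^*$, so that $|\varepsilon_t|\le S_0:=1+2\|\zeta^*\|$. Then
$$e_{t+1}=B_te_t+\gamma\varepsilon_tu_t .$$
Put $\mathbf b=\mathbb E[\varepsilon_tu_t]$ and $\varphi=Q-\psi\cdot\zeta^*$. By (1), $\mathbf b=\operatorname{Cov}(\psi(z),\varphi(z)-\varphi(z'))$. Therefore (3) gives
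$$|x\cdot\mathbf b|\le2\sqrt\Gamma\,\Delta\|x\|_\Sigma.\tag{6}$$

*(a)* Let $\|x\|=1$. Set $x_t=x$, and $x_j=B_j^\top x_{j+1}$ for $j<t$. The vector $x_{j+1}$ depends only on the samples after step $j$. By (5),
$$\mathbb E\|x_0\|^2\le1,\qquad\sum_{j<t}\mathbb E\|x_{j+1}\|_\Sigma^2\le\frac1{\gamma\chi}.$$
Unrolling the recursion gives
$$x\cdot e_t=x_0\cdot e_0+\gamma\sum_{j<t}x_{j+1}\cdot(\varepsilon_ju_j-\mathbf b)+\gamma\sum_{j<t}x_{j+1}\cdot\mathbf b .$$
The first term has $L^2$ norm at most $S_0/2$. The second is a sum of martingale differences in reversed time, so its norm is at most $S_0\sqrt{2\gamma/\chi}\le S_0/2$. By (6) and Cauchy–Schwarz, the third has norm at most $2\Delta\sqrt{\Gamma t\gamma/\chi}\le\Delta\sqrt{\Gamma n}$. These bounds sum to $S$.

*(b)* Since $\|\mathbf c\|^2\le\|\mathbf c\|_\Sigma\le\|\mathbf c\|$, we have $\|\mathbf c\|\le1$. Define deterministic vectors by $y_n=0$ and $y_t=\mathbf c+(I-\gamma\mathbf A^\top)y_{t+1}$. With $\rho_t=\|y_{t+1}\|_\Sigma$,
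$$\|y_t\|^2-\|y_{t+1}\|^2\le-2\gamma\chi\rho_t^2+2\rho_t+8\gamma^2\rho_t^2+2\le-\frac{\gamma\chi}2\rho_t^2+\frac4{\gamma\chi}.$$
Summing over $t$ gives
$$\|y_0\|^2\le\frac{4n}{\gamma\chi},\qquad\sum_{t<n}\rho_t^2\le\frac{8n}{(\gamma\chi)^2}.\tag{7}$$
Let $W_t$ be $(\varepsilon_t-v_t\cdot e_t)u_t$ minus its conditional mean given the past. Then $e_{t+1}=(I-\gamma\mathbf A)e_t+\gamma\mathbf b+\gamma W_t$. Telescoping $y_t\cdot e_t$ yields
$$\sum_{t<n}\mathbf c\cdot e_t=y_0\cdot e_0+\gamma\sum_{t<n}y_{t+1}\cdot\mathbf b+\gamma\sum_{t<n}y_{t+1}\cdot W_t .$$
By (6) and (7), the first two terms are at most $S\sqrt{8\Gamma n}/\chi$ and $2S\sqrt{8n}/\chi$ in absolute value.

For the last term, condition on the samples of step $t$, which are independent of $e_t$, and apply (a) with $x=v_t$:
$$\mathbb E(y_{t+1}\cdot W_t)^2\le\mathbb E\big[(y_{t+1}\cdot u_t)^2(\varepsilon_t-v_t\cdot e_t)^2\big]\le2\rho_t^2(3S)^2 .$$
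By martingale orthogonality and (7), that term has norm at most $12S\sqrt n/\chi$. Add the three bounds and divide by $n$. ∎

**Proof of Lemma 2.** Put $\rho=100n^2$. For $\|\zeta\|\le\rho$, smoothness gives
$$\|\nabla q-\psi\|\le L_f\rho/\Lambda,\qquad|q-\psi\cdot\zeta|\le L_f\rho^2/(2\Lambda).$$
In this ball, update (2) therefore equals the linear update plus an error of norm at most
$$10\gamma L_f\rho^2/\Lambda\le\iota:=0.002\,n^{-3}.$$
Let $\zeta_t'$ follow (2) until it first leaves the ball, and the linear update afterwards. By (5) and Minkowski's inequality,
$$\|\zeta_t^{\rm lin}\|_{L^2}\le2\gamma t\le t/4,\qquad\|\zeta'_t-\zeta_t^{\rm lin}\|_{L^2}\le t\iota.$$
Apply Markov's inequality and a union bound. With probability at least $0.99$, all $t\le n$ satisfy $\|\zeta_t^{\rm lin}\|\le\rho/2$ and $\|\zeta'_t-\zeta_t^{\rm lin}\|\le n^{-1/2}$. On this event the ball is never left, so $\zeta'_t=\zeta_t$. The error in $\bar q_g$ is then at most $n^{-1/2}+L_f\rho^2/(2\Lambda)\le2n^{-1/2}$. ∎

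## Appendix B: NPG Analysis

**Proof of Theorem 3.** Write $\epsilon=\sqrt{\epsilon_{\rm app}}$.

*Step 1: a finite-width comparator.* Let $\mathbf a$ represent the function $q^\infty$ of Assumption 4, and take $\zeta_j^*=\mathbf a(w_j)/\sqrt n$. Then $\mathbb E\|\zeta^*\|^2\le R^2$. For each $z$, the variable $\psi(z)\cdot\zeta^*$ has mean $q^\infty(z)$ and variance at most $R^2/n$. Thus $\mathbb E\Delta^2\le\epsilon^2+R^2/n$, and
$$\|S\|_{L^2}/\sqrt n\le3\sqrt\Gamma(1+R)(n^{-1/2}+\epsilon).\tag{8}$$

*Step 2: functionals.* For a scalar weight $\mathbf w(z)$ and $z^\circ\in\{z',\bar z\}$, define
$$\mathcal L(\varphi)=\mathbb E[\mathbf w(z)(\varphi(z)-\varphi(z^\circ))].$$
By (3), $|\mathcal L(\varphi)|\le2\sqrt\Gamma\|\mathbf w\|_{L^2}\sqrt{\operatorname{Var}\varphi}$. Estimate $\mathcal L(Q)$ by the empirical version of $\mathcal L(\psi\cdot\bar\zeta^{\rm lin})$ on $n$ new samples. Given the initial weights, the error has three parts:

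- The approximation part is at most $2\sqrt\Gamma\|\mathbf w\|_{L^2}\Delta$.
- The TD part has norm at most $42\Gamma\|\mathbf w\|_{L^2}S/(\chi\sqrt n)$, by Lemma 1(b).
- The sampling part has norm at most $2(S+\|\zeta^*\|)\|\mathbf w\|_{L^2}/\sqrt n$, by Lemma 1(a).

The total is at most $47\Gamma\|\mathbf w\|_{L^2}S/(\chi\sqrt n)$. Apply this to each coordinate of $\mathbf s_\theta$ and sum the squares. This bounds the error of $\hat h_g$, with $G_1$ in place of $\|\mathbf w\|_{L^2}$. By (1), the weight $\mathbf w=-1$ bounds the error of $\hat J$, up to an additional $n^{-1/2}$ for the empirical mean of $c$.

*Step 3: the base estimate.* Equation (1) and Assumption 5 give $\chi\operatorname{Var}Q\le\operatorname{Cov}(Q,g)$, so $\operatorname{Var}Q\le\chi^{-2}$. Hence $\|\omega_g\|\le2G_1\sqrt\Gamma/(\mu\chi)$ and $\|Y^*\|\le\kappa$.

The Frobenius error of $\hat F$ has $L^2$ norm at most $G_1^2/\sqrt n$. Raising its eigenvalues is a projection onto a convex set containing $F$, and so preserves this bound. Moreover,
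$$\|\hat F^{-1}\hat h_g-\omega_g\|\le\mu^{-1}\big(\|\hat h_g-h_g\|+\|\hat F-F\|\,\|\omega_g\|\big).$$
Combine these estimates with (8) and Chebyshev's inequality, and apply Lemma 2 to both critics. For large enough $C_0$, the base estimate is within $\frac\kappa3(n^{-1/2}+\epsilon)$ of $Y^*$ with probability at least $4/5$.

*Step 4: boosting.* We use the median argument of Nemirovski and Yudin (1983). By Hoeffding's inequality, more than half of the base estimates are this accurate, except with probability $K^{-2}$. In that case the selected ball has at most twice this radius and contains an accurate estimate. Hence
$$\Pr\big(\|Y_\ell-Y^*\|>\kappa(2^{-\ell/2}+\epsilon)\big)\le K^{-2},\qquad\|Y_\ell\|\le\kappa .\tag{9}$$

*Step 5: clipped levels.* Put $L=\log_2m$. Let $j\le L$ be the largest level with $2^{-j/2}\ge\epsilon$, or let $j=0$ if there is none.

For $1\le\ell\le j$, (9) shows that clipping acts with probability at most $2K^{-2}$. It therefore changes the mean of $Y_\ell-Y_{\ell-1}$ by at most $4\kappa K^{-2}$. The unclipped means, together with $\mathbb EY_0$, telescope to $\mathbb EY_j$. The clipping radii for $j<\ell\le L$ sum to at most $5\kappa\epsilon/(1-2^{-1/2})$. Since $2^{-j/2}\le m^{-1/2}+\sqrt2\epsilon$,
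$$\|\mathbb EZ_k-Y^*\|\le\kappa\big(m^{-1/2}+20\epsilon+(4L+2)K^{-2}\big)\le20\kappa(m^{-1/2}+\epsilon).$$
Finally,
$$\mathbb E\|Z_k\|^2\le2\kappa^2+2\sum_{\ell=1}^L2^{-\ell}4^\ell\cdot25\kappa^22^{-\ell}=\kappa^2(2+50L).\qquad∎$$

## Appendix C: CMDP Analysis

**Proof of Theorem 4.** Let $\mathsf b$ and $\mathsf v$ be the two bounds of Theorem 3, and put $\bar\lambda=2/\delta$. Let $\Phi(\theta)=\mathbb E_{d^{\pi^*}}{\rm KL}(\pi^*\|\pi_\theta)$. For the direction $\hat\omega=\hat\omega_r+\lambda_k\hat\omega_c$, smoothness gives
$$\Phi(\theta_{k+1})\le\Phi(\theta_k)-\alpha\,\mathbb E_{\nu^{\pi^*}}[\mathbf s_{\theta_k}]\cdot\hat\omega+\tfrac12\alpha^2G_2\|\hat\omega\|^2 .$$
Integrating (1) against $\nu^{\pi^*}$ gives $J_g^{\pi^*}-J_g(\theta)=\mathbb E_{\nu^{\pi^*}}A_g^\theta$. Use this identity, Assumption 3 and $J_c^{\pi^*}\ge0$, and sum over $k$:
$$\frac1K\sum_k\mathbb E\big[J_r^{\pi^*}-J_r(\theta_k)-\lambda_kJ_c(\theta_k)\big]\le\sqrt{\epsilon_{\rm bias}}+G_1(1+\bar\lambda)\mathsf b+\frac{\Phi_0}{\alpha K}+\frac{\alpha G_2(1+\bar\lambda)^2\mathsf v}2 .$$
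For fixed $\lambda\in[0,\bar\lambda]$, expanding $(\lambda_{k+1}-\lambda)^2$ and summing gives
$$\frac1K\sum_k\mathbb E\big[(\lambda_k-\lambda)J_c(\theta_k)\big]\le\bar\lambda\mathsf b+\frac{\bar\lambda^2}{2\alpha K}+\frac{\alpha\mathsf v}2 .$$
Put $\bar J_g=K^{-1}\sum_k\mathbb EJ_g(\theta_k)$. Adding the two inequalities shows that $J_r^{\pi^*}-\bar J_r-\lambda\bar J_c$ is at most (4). The choice $\lambda=0$ bounds the optimality gap.

Stationary occupancy measures form a convex set. By Assumption 2, there is therefore $\lambda^*\ge0$ with $J_r^\pi+\lambda^*J_c^\pi\le J_r^{\pi^*}$ for all $\pi$. Substituting the Slater policy gives $\lambda^*\le1/\delta$. The choice $\lambda=\bar\lambda$ now shows that $(\bar\lambda-\lambda^*)(-\bar J_c)$ is at most (4). Since $\bar\lambda-\lambda^*\ge1$, the violation bound follows.

The sample counts of the epochs are independent. Each is $O(m\log K)$ and has mean $O(\log^2K)$, so Bernstein's inequality gives the stated total. The expected width is at most $1+\sum_{\ell=1}^L2^{-\ell}2^\ell=1+L$.

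*On-policy data.* Here $z$, $z'$ and $\bar z$ have the same law, so $\Gamma=1$. Let $\mathsf P$ be the state–action kernel and $\mathsf E$ the stationary mean. For $t=4\tau_{\rm mix}+1$, the operator $\mathsf P^t-\mathsf E$ has norm at most $1/8$ on $L^\infty$ and at most 2 on $L^1$. By Riesz–Thorin, its norm on $L^2$ is at most $1/2$. For centered $\varphi$, it follows that
$$\tfrac14\|\varphi\|^2\le\|\varphi-\mathsf P^t\varphi\|^2\le t^2\|\varphi-\mathsf P\varphi\|^2\le2t^2\langle\varphi,\varphi-\mathsf P\varphi\rangle .$$
Thus Assumption 5 holds with $\chi=1/(200\tau_{\rm mix}^2)$.

On a single trajectory, run the current policy for $\tau_{\rm mix}\lceil3\log_2K\rceil$ steps before each sample. Conditionally on the past, the sample is then within $K^{-3}$ of its ideal law in total variation. The whole run can be coupled to the ideal run with failure probability $O(1/K)$. This error is absorbed in (4). ∎

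## Appendix D: Lower Bound Analysis

### D.1 An information inequality

Information is measured in nats. The *$t$-noisy copy* of a sign is its product with an independent sign of mean $t$. We use two facts.

**(F1)** If $U\to y\to\xi$ is a Markov chain and $\xi$ is a $t$-noisy copy of the sign $y$, then $I(U;\xi)\le t^2I(U;y)$, for any law of $y$ (Ahlswede and Gács, 1976).

**(F2)** Suppose that two laws $K_+$ and $K_-$ have both likelihood ratios at most $(1+t)/(1-t)$. Then a draw from $K_y$ can be generated from a $t$-noisy copy $\xi$ of $y$. Indeed, it suffices to draw from $((1+t)K_\xi-(1-t)K_{-\xi})/(2t)$.

We also use $\big(\frac{1+\beta}{1-\beta}\big)^k\le\frac{1+k\beta}{1-k\beta}$ for $k\beta<1$.

**Lemma 6 (after Hadar et al., 2019).** Let $y$ be uniform on $\{\pm1\}^N$, and let $\xi$ consist of independent $t$-noisy copies of its coordinates, where $t\le1/4$. Let $U$ be generated from $y$, and let $V$ be generated from $(U,\xi)$. Suppose that each takes at most $2^M$ values. Let $V^\circ$ be generated like $V$, with $\xi$ replaced by an independent uniform vector. Then
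$$\mathbb E\,{\rm KL}\big(P_{V|U,y}\,\|\,P_{V^\circ|U}\big)\le7t^2M.$$

*Proof.* The left side equals $I(V;y|U)+\mathbb E\,{\rm KL}(P_{V|U}\|P_{V^\circ|U})$. By data processing, it is at most
$$I(V;y|U)+I(U;\xi)=I(y;\xi)-I(y;\xi|U,V).\tag{10}$$
The identity follows from the chain rule and the Markov relations defining $U$ and $V$. Let $W_i=(y_{<i},\xi_{>i})$. The chain rule and independence of the coordinates give
$$I(y;\xi|U,V)\ge\sum_iI(y_i;\xi_i|U,V,W_i),\qquad I(y;\xi)=\sum_iI(y_i;\xi_i|W_i).$$
Given $W_i$, summing out $y_{>i}$ affects only the kernel of $U$, and summing out $\xi_{<i}$ affects only the kernel of $V$. The conditional law of $(y_i,\xi_i,U,V)$ therefore has the form
$$\tfrac14(1+ty_i\xi_i)\,K_1(U|y_i)\,K_2(V|U,\xi_i).$$
So the identity in (10) also applies to each coordinate given $W_i$. It follows that (10) is at most $\sum_i(a_i+b_i)$, where $a_i=I(U;\xi_i|W_i)$ and $b_i=I(V;y_i|U,W_i)$.

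By (F1),
$$a_i\le t^2I(U;y_i|W_i)=t^2\big(a_i+I(U;y_i|W_i,\xi_i)\big).$$
Given $(U,W_i)$, the channel from $\xi_i$ to $y_i$ has likelihood ratios at most $\big(\frac{1+t}{1-t}\big)^2$. By (F2) and (F1),
$$b_i\le4t^2I(V;\xi_i|U,W_i)=4t^2\big(b_i+I(V;\xi_i|U,W_i,y_i)\big).$$
Independence of the coordinate noises gives
$$I(U;y_i|W_i,\xi_i)=I(U;y_i|y_{<i},\xi),\qquad I(V;\xi_i|U,W_i,y_i)\le I(V;\xi_i|U,y,\xi_{>i}).$$
Summed over $i$, the right sides equal $I(U;y|\xi)\le M$ and $I(V;\xi|U,y)\le M$. The total is therefore at most $\big(\frac{t^2}{1-t^2}+\frac{4t^2}{1-4t^2}\big)M\le7t^2M$. ∎

### D.2 The instances

Set
$$k=\lceil6\log_2T\rceil,\qquad H=k+2,\qquad N=\lceil64H\sqrt{MT}\rceil,\qquad\beta=(NH)^{-1/2}.$$
Then $k\beta\le1/8$ and $\beta\ge(MT)^{-1/4}/(9H)$.

A state $(l,i,\varsigma)$ consists of a layer $l\in\{0,\dots,H-1\}$, a path $i\in\{1,\dots,N\}$ and a sign $\varsigma$. The actions are $-1$, $0$ and $1$. An instance is specified by a sign $b$ and signs $x_{l,i}$ for $0\le l<k$. Put $y_i=b\prod_{l<k}x_{l,i}$.

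A *jump* moves to a uniformly random state. It occurs surely if $a=0$ or $l=H-1$, and with probability $1/H$ otherwise. In the absence of a jump, the next state is $(l+1,i,\varsigma')$, where
$$\varsigma'=\begin{cases}a\,x_{0,i},&l=0,\\ \varsigma\,x_{l,i},&1\le l<k,\\ \varsigma\cdot(\text{a new }\beta\text{-noisy copy of }y_i),&l=k.\end{cases}$$
Action 0 has reward 0. The other actions have reward $\frac12+\frac\varsigma2\mathbf 1\{l=H-1\}$. The cost is $c\equiv1$.

The behavior policy plays 0 with probability $1/2$ and each other action with probability $1/4$. The policy $\pi_\theta$ plays $a=\pm1$ with probability $(1+a\tanh\theta)/2$ in layer 0, and with probability $1/2$ elsewhere. The data law $p$ is uniform on $\mathcal S\times\{\pm1\}$.

### D.3 Proof of Theorem 5(i)

*Mixing and samples.* The jumps give $\tau_{\rm mix}\le2H$. Transitions that follow action 0 and use a nonzero action are independent samples from $p$. They have frequency $1/4$. The Slater condition is immediate.

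*Stability.* Under $p$, the law of $s'$ is at most twice the uniform law. The action contributes a further factor of at most two, so $\Gamma=4$ is valid.

Let $\mathbb E_p\varphi=0$, and put $n_l^2=\mathbb E_p[\varphi^2\mathbf 1_{\text{layer }l}]$. Realize the optional jump by an independent coin of probability $1/H$. When the coin fires, $z'$ is independent of $z$, so this event contributes zero to $\mathbb E[\varphi(z)\varphi(z')]$.

Suppose that the coin does not fire. Each layer $l<H-1$ is mapped to the uniform law on layer $l+1$, and contributes at most $n_ln_{l+1}$. The last layer contributes
$$\mathbb E_p[\varphi\mathbf 1_{\text{layer }H-1}]\cdot\tanh\theta\cdot\mathbb E_p[a\varphi\mathbf 1_{\text{layer }0}]\le n_{H-1}n_0.$$
These terms sum to at most $\sum_ln_l^2=\operatorname{Var}\varphi$. Hence $\chi=1/H$ is valid.

*Values.* Call the steps from one jump to the next a *segment*. For $\pi_\theta$, the renewal–reward identity shows that (1) is solved by the expected sum of $r-J_r$ up to and including the step that jumps.

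A segment that starts in layer 0 with action $a\ne0$ has expected total of $r-\frac12$ equal to $\varrho\beta ab/2$, where $\varrho=(1-1/H)^{H-1}\ge1/3$. For a uniform start in any other layer, this expectation is zero by symmetry in $\varsigma$. Thus $|J_r-\frac12|\le\beta/(2H)$, and:

- $|Q_r(z)|\le\beta$ if $a\ne0$ and $l<H-1$;
- $Q_r(z)=\frac{1+\varsigma}2-J_r$ if $a\ne0$ and $l=H-1$;
- $Q_r(z)=-J_r$ if $a=0$.

Also $Q_c=0$. For $a=\pm1$, the score is $(a-\tanh\theta)\mathbf 1\{l=0\}$, and $A_r^\theta=\frac12\varrho\beta b\,\mathbf s_\theta$. Hence $F(\theta)\ge1/H$, $G_1=2$ and $G_2=1$.

The same value formulas hold for the limit $\pi^*$ of $\pi_\theta$ as $b\theta\to\infty$. In layer 0, its advantage at $a=\pm1$ is $-\frac12\varrho\beta(1-ab)$. In other layers, these actions have advantage zero. Action 0 has advantage at most $-1/4$ before the last layer and at most zero in it. So $\pi^*$ is optimal, and $\epsilon_{\rm bias}=0$.

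*Features.* For unit vectors, the Hermite expansion of $\sigma'/L_1$ writes the tangent kernel as $\sum_jc_j(\phi\cdot\phi')^{j+1}$ with $c_j\ge0$. Since $\sigma'$ is bounded and nonconstant, it is not a polynomial. We may therefore fix $j\ge9/\eta$ with $c_j>0$.

For large $T$, normalized random sign vectors give $T^2$ unit vectors in dimension $\lceil T^\eta\rceil$ whose pairwise inner products are at most $T^{-\eta/3}$ in absolute value. Every term of the expansion is positive semidefinite, and the $j$th is diagonally dominant. The kernel matrix of these vectors is thus at least $(c_j/2)I$. Consequently, any values whose squares sum to at most 7 are interpolated by an element of $\mathcal F_R$ with $R=\sqrt{14/c_j}$.

Give each pair $z$ in the first case of the list above its own vector. Use two more vectors for the second case and one for the third. This needs at most $4NH+3\le T^2$ vectors. The squared values of $Q_r$ on them sum to at most $4NH\beta^2+3=7$. Hence $\epsilon_{\rm app}=0$. ∎

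### D.4 Proof of Theorem 5(ii)

*Reduction to testing.* Under any policy, layer 0 is entered only by jumps. The stationary law is therefore uniform on that layer and gives it mass at least $H^{-2}$. Let $\bar a(\pi)\in[-1,1]$ be the mean action there. The performance difference identity and the advantages of $\pi^*$ give
$$J_r^{\pi^*}-J_r^\pi=-\mathbb E_{\nu^\pi}A_r^{\pi^*}\ge\frac{\beta}{6H^2}\big(1-b\,\bar a(\pi)\big).\tag{11}$$
Draw $b$ and $x$ uniformly and independently. We bound the total variation distance between the laws of the learner's output for $b=1$ and $b=-1$.

*Blocks.* Start the trajectory from a uniform state. Its first $T$ steps lie within its first $T$ segments, and we freeze the memory after step $T$. Divide these segments into blocks of $N$, the last block possibly being shorter.

The *pattern* consists of the initial states, actions and lengths of the segments. It is independent of $x$, $b$ and the noise in the copies. Call the pattern *good* if, in every block, each path is occupied for fewer than $k$ steps.

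A segment ends at each step with probability at least $1/2$, so $\mathbb E(3/2)^{\rm length}\le3$ from any start. Segments choose their paths independently and uniformly. The occupation count of one path in one block therefore satisfies
$$\mathbb E(3/2)^{\rm count}\le(1+2/N)^N\le e^2.$$
The count reaches $k$ with probability at most $e^2T^{-3}$. There are at most $T+N\le T^2$ pairs of a block and a path. The pattern is thus good with probability at least $1-e^2/T$.

*Information per block.* Fix a good pattern and the random tape. Let $U_j$ be the memory after block $j$, and let $P_b$ be the joint law of $x$ and all the $U_j$, given $b$. Define $P_0$ in the same way, except that the noisy copies in each block are taken from a new uniform vector instead of $y$. The law $P_0$ does not depend on $b$. By the chain rule,
$${\rm KL}(P_b\|P_0)=\sum_j\mathbb E_{P_b}{\rm KL}\big(P_b(U_j|U_{j-1},x)\,\|\,P_0(U_j|U_{j-1},x)\big).\tag{12}$$

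Consider block $j$, and condition on the signs $x_{l,i}$ that its transitions use. Every path has at least one unused sign, so $y$ is still uniform on $\{\pm1\}^N$. The only remaining data in the block are fewer than $k$ noisy copies of each $y_i$. By (F2), these can be generated from a single $k\beta$-noisy copy $\xi_i$ of $y_i$.

Given $y$, the incoming memory $U_{j-1}$ is independent of $\xi$. The outgoing memory $U_j$ is generated from $(U_{j-1},\xi)$. The transition kernel of $P_0$ is obtained by replacing $\xi$ with an independent uniform vector. Lemma 6 therefore bounds each term of (12) by $7k^2\beta^2M\le7HM/N$. Since $M\le T$,
$${\rm KL}(P_b\|P_0)\le\Big(\frac TN+1\Big)\frac{7HM}N\le\frac7{4096H}+\frac7{64}\le\frac18 .$$

*Conclusion.* Pinsker's inequality gives ${\rm TV}(P_1,P_{-1})\le1/2$. Averaging over the pattern and the tape gives $\mathbb E[b\,\bar a(\hat\pi)]\le\frac12+e^2/T\le\frac23$ for large $T$. By (11), the expected gap averaged over the family is at least
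$$\frac\beta{18H^2}\ge\frac1{162H^3(MT)^{1/4}}.$$
Some member has at least this expected gap, and $H=O(\log T)$. ∎

## Appendix E: Limitations and Future Work

**Interaction.** Theorem 5 concerns a learner that watches a behavior policy. It does not apply to a learner that may run its own policies in a rapidly mixing environment, since sampled returns can then replace the critic. Theorem 4 covers both kinds of data.

**Smaller critics.** The two bounds meet when the size is nearly linear in $T$. For much smaller sizes, we do not close the gap between the lower bound $(MT)^{-1/4}$ and the upper bound $m^{-1/2}$.

**Tuning and training regime.** Algorithm 1 trains its critics in the lazy regime and thins on-policy trajectories. It also uses bounds on the problem constants, including $\tau_{\rm mix}$, which the two earlier neural algorithms do not take as an input. Replacing each unknown upper bound by $\log K$ and each unknown lower bound by $1/\log K$ preserves the rate, but only once $K$ is large enough for these bounds to be valid.
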